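\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}\newcommand{\Sy}{\mathbb S}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}\newcommand{\W}{\mathcal W}
\newcommand{\p}{\mathfrak p}\newcommand{\m}{\mathfrak m}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Lift}{Lift}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Lipschitz functions of the tensor spectrum]{On the subdifferential of Lipschitz functions of the spectrum for symmetric and general tensors}
\author{Claude}
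\date{Autonomous unpublished manuscript}

\begin{abstract}
For matrices, the subgradients of any function of the singular values are given by a formula of Lewis and Sendov. For tensors, the chain rule yields only an upper estimate unless the function is regular, for instance convex. We compute the limiting and Clarke subdifferentials of every locally Lipschitz function of the spectrum at every tensor of full multilinear rank. In every cubic format except $2\times2\times2$, the answer is a formula of Lewis type whenever the spectrum is interior to the set of all spectra, and in particular at all symmetric or orthogonally decomposable tensors of full multilinear rank. In the space of symmetric tensors on $\R^n$, we prove that this formula holds for all locally Lipschitz functions if and only if the matricization has rank at least $n-1$. We also correct the characterization stated by Chr\'etien and Wei in the convex case.
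\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
A common way to estimate a tensor from linear measurements is to solve
\[
\min_{\X}\quad \|b-\mathcal A(\X)\|^2+f(\sigma(\X)),
\]
where the spectrum $\sigma(\X)$ collects the singular values of all the matricizations of $\X$. The penalty may be a sum of nuclear norms \cite{GRY} or a nonconvex variant \cite{YWHK}. In both cases, the optimality conditions involve the subdifferential of $f\circ\sigma$.

For matrices, this set was found by Watson \cite{Wat} for norms, by Lewis \cite{Lew95} for convex functions, and by Lewis and Sendov \cite{LS} in general. B\`ui, B\`ui and Clason \cite{BBC} recently extended these formulas to all spectral decomposition systems. Tensors do not fit this framework, as Example \ref{W} shows. The work closest to ours is that of Chr\'etien and Wei \cite{CW15,CW16}, who consider convex $f$. They describe part of the subdifferential at orthogonally decomposable (\emph{odeco}) tensors, state a complete characterization for symmetric tensors, and leave the nonsymmetric case open. The duals of the tensor Schatten norms were computed by Tomioka and Suzuki \cite{TS}. The recent results of \cite{GJL} concern the projective nuclear norm, which is not a function of the spectrum.

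Our aim is to remove both the convexity of the function and the structure of the tensor. The convex case, where the statement of \cite{CW16} needs a correction, follows from the matrix theory by a routine chain rule (Section \ref{lewis}). For a Lipschitz $f$, that argument gives only
\begin{equation}\label{incl}
\partial(f\circ\sigma)(\X)\subset\Lift_\X\big(\partial f(\sigma(\X))\big),
\end{equation}
where $\Lift_\X$ attaches singular vectors of $\X$ to a subgradient of $f$. The inclusion can be strict, because the matricizations cannot be perturbed freely. Our main results are the following.
\begin{enumerate}
\item At every tensor of full multilinear rank, $\partial(f\circ\sigma)$ is given exactly, for all locally Lipschitz $f$, in terms of an explicit cone attached to the tensor (Theorem \ref{general}).
\item For a class of spectra that we call rigid, the cone disappears and \eqref{incl} becomes an equality once $f$ is restricted to the set of spectra (Theorem \ref{rigid}). In cubic formats other than $2\times2\times2$, the rigid spectra are exactly the positive interior ones. They include those of all symmetric and all odeco tensors of full multilinear rank.
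\item In the space of symmetric tensors on $\R^n$, \eqref{incl} is an equality for all locally Lipschitz $f$ if and only if the matricization has rank at least $n-1$. In lower rank, equality holds under a condition on $f$ that covers, for example, the capped $\ell_1$ penalty (Theorem \ref{symmetric}).
\end{enumerate}
No genericity is assumed: singular values may be repeated, and the map sending a tensor to its Gram matrices may be singular at $\X$.

The key ingredient is a description of the local image of this map, which is the real part of a moment map. The idea that openness makes a chain rule exact is due to Clarke \cite[Theorem 2.3.10]{Cla}. The openness theorems of Sjamaar \cite{Sja} and Knop \cite{Kno} control the eigenvalues of a moment map, whereas we also need its eigenvectors, and we need them over the reals. We therefore prove the required statements, using classical tools that are credited where they appear.

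Section \ref{basics} contains the definitions and Section \ref{further} the study of the Gram matrices. The main theorems are proved in Section \ref{main}. Section \ref{appl} applies them to Schatten norms and to some nonconvex penalties.

\subsection{Notations}
\subsubsection{Subdifferentials}
Let $h$ be a lower semicontinuous function from a Euclidean space to $\R\cup\{+\infty\}$, finite at $x$. We write $y\in\hat\partial h(x)$ if $h(x+z)\ge h(x)+\langle y,z\rangle+o(\|z\|)$. The limiting subdifferential $\partial h(x)$ consists of the limits of $y^k\in\hat\partial h(x^k)$ with $x^k\to x$ and $h(x^k)\to h(x)$. For convex $h$, both sets are the usual subdifferential. For locally Lipschitz $h$, the graph of $\partial h$ is closed and the Clarke subdifferential is the convex hull of $\partial h(x)$. Each of our formulas thus also gives the Clarke subdifferential.

For a $C^1$ map $\nu$, we use the following rules \cite[10.6 and 10.7]{RW}. One always has $d\nu_x^*\,\hat\partial h(\nu(x))\subset\hat\partial(h\circ\nu)(x)$. If $h$ is Lipschitz near $\nu(x)$, then
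\begin{equation}\label{chain}
\partial(h\circ\nu)(x)\subset d\nu_x^*\,\partial h(\nu(x)).
\end{equation}
If $d\nu_x$ is onto, \eqref{chain} holds with equality for every $h$.

The function $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. A map with values in $C$ is \emph{open at $x$ relative to $C$} if it sends each neighbourhood of $x$ onto a neighbourhood, in $C$, of the image of $x$.

\subsubsection{Tensors}
Throughout, $D\ge3$. The space $\E$ is either $\R^{n_1\times\cdots\times n_D}$, in which case we set $m=D$, or the space $\Sy_n$ of symmetric tensors of order $D$ on $\R^n$, in which case $m=1$ and $n_1=n$. We put $\theta=D/m$. All spaces carry the Frobenius scalar product.

For $d\le m$, the matricization $\X_{(d)}$ has $n_d$ rows, the slices of $\X$ in mode $d$. They lie in the space $\E_d$ of tensors of order $D-1$, taken to be symmetric if $\E=\Sy_n$. We assume $n_d\le\dim\E_d$, which only excludes formats where no tensor has full multilinear rank. Let
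\[
\mathbb M=\prod_{d\le m}\R^{n_d}\otimes\E_d,\qquad \Lambda:\E\to\mathbb M,\quad \Lambda\X=(\X_{(d)})_{d\le m}.
\]
The adjoint $\Lambda^*$ folds each matrix into a tensor and adds the results. For $\Sy_n$ it is the symmetrization $\Sym$. The mode product is defined by $(\X\times_dA)_{(d)}=A\X_{(d)}$. Operations on tuples of matrices are taken componentwise, and powers of vectors entrywise.

\section{Basics on tensors}\label{basics}

\subsection{Spectrum and spectral functions}
For $M\in\mathbb M$, let $\sigma(M)\in\R^{n_1}\times\cdots\times\R^{n_m}$ list the singular values of each $M_d$ in nonincreasing order. The \emph{spectrum} of $\X$ is $\sigma(\X)=\sigma(\Lambda\X)$, with blocks $\sigma^{(d)}(\X)$. We omit the factor $1/\sqrt D$ used in \cite{CW16}. The tensor has \emph{full multilinear rank} if all entries of $\sigma(\X)$ are positive. An odeco tensor is a diagonal tensor up to an orthogonal change of basis in each mode. For cubic tensors that are odeco or symmetric, all modes have the same singular values.

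A function $f$ on $\R^{n_1}\times\cdots\times\R^{n_m}$ is \emph{absolutely symmetric} if it is invariant under signed permutations within each block. Let $\Sigma$ be the set of all such signed permutations of spectra of tensors. It is a closed subset of
\[
\Omega=\{(s_1,\ldots,s_m)\mid \|s_1\|_2=\cdots=\|s_m\|_2\}.
\]
A function $F:\E\to\R$ is \emph{spectral} if it depends only on $\sigma(\X)$. Then $F=f_F\circ\sigma$ for a unique absolutely symmetric $f_F$ equal to $+\infty$ outside $\Sigma$. Since $\sigma$ is continuous and proper, $f_F$ is lower semicontinuous when $F$ is continuous. For $\Sy_n$, diagonal tensors show that $\Sigma=\R^n$.

\begin{defi}
A \emph{frame} of $M\in\mathbb M$ is a family $(U_d,V_d)_{d\le m}$ of matrices with $n_d$ orthonormal columns, in $\R^{n_d}$ and $\E_d$ respectively, such that $M_d=U_d\diag(\sigma^{(d)}(M))V_d^T$. For a set $S$ of vectors, let $\Lift_M(S)$ be the set of all tuples $(U_d\diag(y_d)V_d^T)_{d\le m}$ with $y\in S$ and $(U_d,V_d)_d$ a frame of $M$. For a tensor, we put
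\[
\Lift_\X(S)=\Lambda^*\Lift_{\Lambda\X}(S).
\]
\end{defi}

\subsection{Gram matrices and rigid tensors}
Let $\mathfrak g$ be the space of tuples $(A_d)_{d\le m}$ of real $n_d\times n_d$ matrices with equal traces. Let $\p$ and $\mathfrak k$ be its subspaces of symmetric and of skew-symmetric tuples. The group $G$ of tuples with equal positive determinants acts on $\E$ by $g\X=\X\times_1g_1\cdots\times_Dg_D$, the same matrix being used in all modes if $\E=\Sy_n$. Define
\[
\mu(\X)=(\X_{(d)}\X_{(d)}^T)_{d\le m}\in\p,\qquad A\cdot\X=\Lambda^*\big((A_d\X_{(d)})_{d\le m}\big).
\]
Then
\begin{equation}\label{identities}
\tfrac{d}{dt}e^{tA}\X\big|_{t=0}=\theta A\cdot\X,\qquad \langle A,\mu(\X)\rangle=\langle A\cdot\X,\X\rangle,\qquad d\mu_\X^*A=2A\cdot\X,
\end{equation}
the last two for $A\in\p$. These notations extend to the complexification $\E_\C$, with conjugate transposes.

\begin{defi}
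A tensor $\X\in\E$ is \emph{rigid} if $A\cdot\X\ne0$ for all nonzero $A\in\mathfrak g$. A spectrum is \emph{rigid} if at least one rigid tensor has this spectrum.
\end{defi}

The rigid tensors form a $G$-invariant set with algebraic complement, so this set is empty or open and dense. By \eqref{identities}, $\mu:\E\to\p$ is a submersion at each of them. A tensor with rigid spectrum need not itself be rigid. For instance, an odeco tensor in $\R^{n\times\cdots\times n}$ with $n\ge2$ is never rigid.

\section{Further results on the spectrum}\label{further}

\subsection{The local image of the Gram map}
For $\X\in\E$ and $\rho=\mu(\X)$, let $\p_\rho$ be the space of elements of $\p$ that commute with $\rho$. We attach to $\X$ the cone
\begin{equation}\label{cone}
C_\X=\p_\rho\cap\big(\im d\mu_\X+\mu(\ker d\mu_\X)\big).
\end{equation}
We shall see that, up to small rotations, it describes exactly the Gram matrices of the tensors near $\X$.

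Let $\mathsf U$ be the group of tuples of unitary matrices with equal determinants. Let $L\subset\mathsf U$ be a closed subgroup stable under complex conjugation, with Lie algebra $\mathfrak l$ and subgroup of real elements $L_\R$. We identify $\mathfrak l^*$ with the space $i\mathfrak l$ of Hermitian tuples. A \emph{real Hamiltonian $L$-manifold} is a symplectic $L$-manifold $(M,\omega)$ with an equivariant moment map $\phi:M\to i\mathfrak l$ and an antisymplectic involution $\tau$ such that $\tau(lx)=\bar l\tau(x)$ and $\phi(\tau x)=\overline{\phi(x)}$. A superscript $\tau$ denotes fixed points.

Parts (a) and (b) of the next lemma are a form of the Marle--Guillemin--Sternberg normal form, whose real version is due to O'Shea and Sjamaar \cite[Section 7]{OS}.

\begin{lemm}\label{slice}
Let $x\in M^\tau$ with $\phi(x)=0$, and let $H$ be its stabilizer, with Lie algebra $\mathfrak h$. Let $\pi$ be the orthogonal projection onto $i\mathfrak h$, let $\m$ be the space of real elements of $i\mathfrak l\cap\ker\pi$, and let $Q:T_xM\to i\mathfrak h$ be the quadratic moment map of the linear action of $H$. There are a subspace $N\subset T_xM$ and an embedding $\chi$ of a neighbourhood of $0$ in $\m\times N^\tau$ into $M^\tau$, with $\chi(0)=x$, such that:
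\begin{enumerate}
\item[(a)] $\chi$ is transverse at $0$ to the orbit $L_\R x$ in $M^\tau$, and $\phi(\chi(\xi,v))=\xi+Q(v)$;
\item[(b)] $\m=d\phi_x(T_xM^\tau)$ and $Q(N^\tau)=Q(\ker d\phi_x\cap T_xM^\tau)$;
\item[(c)] for some constant $c$, each $\eta\in Q(N^\tau)$ equals $Q(v)$ for some $v\in N^\tau$ with $\|v\|^2\le c\|\eta\|$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\Gamma$ be the compact group generated by $H$ and $\tau$. The equivariant Darboux theorem gives a local symplectomorphism $\Psi:(T_xM,0)\to(M,x)$ that is tangent to the identity and commutes with $\Gamma$. Moser's proof applies in the presence of $\tau$: in the exponential chart of a $\Gamma$-invariant metric, the forms $\omega$, $\omega_x$ and the radial primitive of their difference all change sign under $\tau$, so Moser's vector field is invariant. The maps $\pi\phi\Psi$ and $Q$ are moment maps for $H$ vanishing at $0$, hence they agree near $0$.

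The polar decomposition of $\omega_x$ in a $\Gamma$-invariant scalar product yields a compatible complex structure $J$ that commutes with $H$ and anticommutes with $\tau$. Since $\phi(x)=0$, the space $O=\mathfrak lx$ is isotropic. Thus
\[
T_xM=O\oplus JO\oplus N,
\]
where $N$ is the symplectic orthogonal of $O\oplus JO$, and all three summands are $\Gamma$-invariant. The components of $Q$ are multiples of $z\mapsto\omega_x(Bz,z)$, $B\in\mathfrak h$. As $O$ and $JO$ are invariant and isotropic,
\[
Q(z+v)=Q(v)\qquad\text{for }v\in N\text{ and }z\in O\cup JO.
\]
By the definition of a moment map, $\ker d\phi_x=O\oplus N$ and $\im d\phi_x=i\mathfrak l\cap\ker\pi$. Taking real parts gives (b), and shows that $d\phi_x$ maps $(JO)^\tau$ isomorphically onto $\m$. Therefore
\[
(z,v)\mapsto\big((1-\pi)\phi\Psi(z+v),\,v\big)
\]
is a local diffeomorphism from $(JO)^\tau\times N^\tau$ to $\m\times N^\tau$. Let $\chi$ be its inverse followed by $(z,v)\mapsto\Psi(z+v)$. Since $O^\tau$ is the tangent space of $L_\R x$, we obtain (a).

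Suppose that (c) fails, and use a $\Gamma$-invariant norm. By homogeneity, there are unit vectors $v_k\in N^\tau$, each of least norm in its fibre of $Q|_{N^\tau}$, with $Q(v_k)\to0$. We may assume that $v_k\to v$, so $Q(v)=0$. Apply (a) to the real Hamiltonian $H$-manifold $N$ at $v$, and call $\chi'$ and $Q'$ the resulting maps. By transversality, $v_k=l_k\chi'(\xi_k,w_k)$ with $l_k\in H_\R$ and $(\xi_k,w_k)\to0$. The vectors $v_k'=\frac12l_k\chi'(4\xi_k,2w_k)$ satisfy
\[
Q(v'_k)=\tfrac14\,l_k\big(4\xi_k+4Q'(w_k)\big)l_k^{-1}=Q(v_k),\qquad \|v_k'\|\to\tfrac12 .
\]
This contradicts the minimality of $\|v_k\|$.
\end{proof}

\begin{prop}\label{local}
Let $\X\in\E$ and $\rho=\mu(\X)$. The cone $C_\X$ is closed, and there is a smooth map $\nu$ from a neighbourhood of $\X$ to $\p_\rho$, with $\nu(\X)=\rho$, such that:
\begin{enumerate}
\item[(i)] $\nu(\Z)$ and $\mu(\Z)$ have the same eigenvalues in each block;
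\item[(ii)] $\nu$ takes its values in $C_\X$ and is open at $\X$ relative to $C_\X$;
\item[(iii)] $d\nu_\X^*A=2A\cdot\X$ for all $A\in\p_\rho$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{identities}, $\mu$ is a moment map for the action of $\mathsf U$ on $\E_\C$, the symplectic form being a suitable multiple of the imaginary part of the scalar product. Let $L$ be the centralizer of $\rho$ in $\mathsf U$. The symplectic cross-section theorem \cite[Theorem 26.7]{GS} states that, for small $\varepsilon$,
\[
M=\{\Z\in\E_\C\mid \mu(\Z)\in i\mathfrak l,\ \|\mu(\Z)-\rho\|<\varepsilon\}
\]
is a transversally defined, $L$-invariant symplectic submanifold. With $\phi=\mu-\rho$ and complex conjugation, it is a real Hamiltonian $L$-manifold, and $T_\X M^\tau=\{\Z\in\E\mid d\mu_\X\Z\in\p_\rho\}$. Apply Lemma \ref{slice} at $\X$. Here $Q$ is the restriction of $\pi\mu$ to $T_\X M$.

By equivariance, $d\mu_\X(\mathfrak k\cdot\X)=[\mathfrak k,\rho]$, which is the orthogonal complement of $\p_\rho$ in $\p$. Hence $\E=T_\X M^\tau+\mathfrak k\cdot\X$, and (b) gives
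\[
\im d\mu_\X=\m\oplus[\mathfrak k,\rho]=\p\cap\ker\pi,\qquad \pi\mu(\ker d\mu_\X)=Q(N^\tau).
\]
It follows that $C_\X=\m+Q(N^\tau)$, which is closed by (c). Also $\rho=d\mu_\X(\X/2)$ lies in $\m$. So $\mu(\chi(\xi,v))=\rho+\xi+Q(v)$ belongs to $C_\X$. By (c), every point of $C_\X$ close to $\rho$ is obtained in this way with $(\xi,v)$ small.

Let $S$ be the image of $\chi$. By (a), there is a subspace $\mathfrak q\subset\mathfrak k$ such that $(B,\Z)\mapsto e^B\Z$ is a local diffeomorphism from $\mathfrak q\times S$ to $\E$ at $(0,\X)$. Put $\nu(e^B\Z)=\mu(\Z)$. Then (i) and (ii) hold. For $A\in\p_\rho$, the linear forms $\langle A,d\nu_\X(\cdot)\rangle$ and $\langle A,d\mu_\X(\cdot)\rangle$ agree on $T_\X S$ and both vanish on $\mathfrak q\cdot\X$. This proves (iii).
\end{proof}

\subsection{Openness at rigid spectra}
We now show that a single rigid tensor makes $\mu$ open at all tensors with the same spectrum. Over $\C$, this follows from the density of the principal stratum of a symplectic quotient \cite{SL}. Real fibres can be disconnected, so we argue directly. We use a Kempf--Ness function \cite{KN}, of the kind that appears in tensor scaling \cite{BFG}, and Duistermaat's application of the \L ojasiewicz inequality \cite{Ler}.

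Fix $\lambda=(\lambda^{(d)})_{d\le m}$, where the $\lambda^{(d)}\in\R_+^{n_d}$ are nonincreasing and have equal sums. Let $\rho=(\diag\lambda^{(d)})_d$ and $c_{d,i}=\lambda^{(d)}_i-\lambda^{(d)}_{i+1}\ge0$, with $\lambda^{(d)}_{n_d+1}=0$. Then $\rho_d=\sum_ic_{d,i}P^0_{d,i}$, where $P^0_{d,i}$ projects onto the first $i$ coordinates. For $\Z\in\E_\C$ and a tuple $g$ of invertible matrices, define
\[
\psi_\Z(g)=\frac1\theta\|g\Z\|^2+\sum_{d,i}c_{d,i}\log\Delta_i\big((g_d^*g_d)^{-1}\big),
\]
where $\Delta_i$ is the $i$th leading principal minor. Let $P_{d,i}(g)$ be the orthogonal projector onto $(g_d^*)^{-1}\im P^0_{d,i}$. For Hermitian $A$,
\begin{equation}\label{dpsi}
\tfrac d{dt}\psi_\Z(e^{tA}g)\big|_{t=0}=2\Big\langle A,\ \mu(g\Z)-\Big(\sum_ic_{d,i}P_{d,i}(g)\Big)_d\Big\rangle .
\end{equation}
Call $\Z$ \emph{$\lambda$-stable} if $\psi_\Z(e^{tA})\to+\infty$ as $t\to+\infty$, for every nonzero Hermitian tuple $A$ with equal traces.

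To make this condition explicit, write $A_d=W_d\diag(\alpha^{(d)})W_d^*$ with $W_d$ unitary and $\alpha^{(d)}$ nondecreasing. Let $E^{(d)}_j$ be the span of the first $j$ columns of $W_d$. For $\Sy_n$, the same data serve in all $D$ modes. The first term of $\psi_\Z(e^{tA})$ is a nonnegative combination of exponentials in $t$. It stays bounded as $t\to+\infty$ if
\begin{equation}\label{bounded}
\Z\in\sum_{\mathbf j\in I_\alpha}E^{(1)}_{j_1}\otimes\cdots\otimes E^{(D)}_{j_D},\qquad I_\alpha=\{\mathbf j\mid\alpha^{(1)}_{j_1}+\cdots+\alpha^{(D)}_{j_D}\le0\},
\end{equation}
and it grows exponentially otherwise. By the Cauchy--Binet formula,
\[
\Delta_i(e^{-2tA_d})=\sum_{|J|=i}\big|\det (W_d)_{\{1,\ldots,i\},J}\big|^2\exp\Big(-2t\sum_{j\in J}\alpha^{(d)}_j\Big).
\]
In particular, $t\mapsto\psi_\Z(e^{tA})$ is convex. The greedy algorithm selects a dominant term of this sum, namely the set $J_{d,i}$ of indices $j$ at which $\dim P^0_{d,i}E^{(d)}_j$ jumps. So the second term of $\psi_\Z(e^{tA})$ equals $t\,\ell(A,\lambda)+O(1)$, where
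\[
\ell(A,\lambda)=-2\sum_{d,i}c_{d,i}\sum_{j\in J_{d,i}}\alpha^{(d)}_j
\]
is linear in $\lambda$. Thus \emph{$\Z$ is $\lambda$-stable if and only if $\ell(A,\lambda)>0$ for all such $A\neq0$ that satisfy \eqref{bounded}.}

\begin{lemm}\label{stable}
\begin{enumerate}
\item[(a)] Every rigid tensor in $\mu^{-1}(\rho)$ is $\lambda$-stable.
\item[(b)] If some tensor is $\lambda$-stable, then so are all tensors in an open dense subset of $\E$.
\item[(c)] If $\Z\in\E$ is $\lambda$-stable, then $G\Z$ meets $\mu^{-1}(\rho)$. Given $\X\in\E$ with $\mu(\X)=\rho$ and $\varepsilon>0$, it does so within distance $\varepsilon$ of $\X$, provided that $\Z$ is close enough to $\X$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Let $\Z$ be this tensor. The real and imaginary parts of $A$ lie in $\mathfrak g$ and $\Z$ is real, so $A\cdot\Z\ne0$. At $t=0$, the convex function $\psi_\Z(e^{tA})$ has zero derivative by \eqref{dpsi}, and its second derivative is at least $4\theta\|A\cdot\Z\|^2>0$. Hence it tends to $+\infty$.

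(b) Let $\Z$ be stable. For each unit $A$, there is $t>0$ with $\psi_\Z(e^{tA})>\psi_\Z(I)+1$. This inequality persists for nearby $(A,\Z)$ and, by convexity, for larger $t$. By compactness, one value of $t$ serves for all unit $A$. Therefore $A\mapsto\psi_\Z(e^A)$ has bounded sublevel sets, and stability is an open condition in $\E_\C$.

The set of nonstable tensors is constructible. Indeed, there are finitely many possibilities for the pair formed by $I_\alpha$ and the array $(\dim P^0_{d,i}E_j^{(d)})$. The number $\ell(A,\lambda)$ depends on $A$ only through $\alpha$ and this array, and the flags can be chosen independently of $\alpha$. Keep the pairs that arise from some $A\ne0$ with $\ell(A,\lambda)\le0$. For each of them, the tensors that satisfy \eqref{bounded} for some flags with the given array form a constructible set, by Chevalley's theorem. The nonstable set is the union of these sets.

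A constructible set whose complement has an interior point lies in the zero set of a nonzero polynomial. Such a polynomial cannot vanish on a nonempty open subset of $\E$. This proves (b).

(c) Consider the real analytic manifold of points $z=(\Y,P)$, where $\Y\in\E$ and $P=(P_{d,i})$ consists of real orthogonal projectors of rank $i$, one for each $(d,i)$ with $c_{d,i}>0$. Give it the metric $\frac2\theta\|\dot\Y\|^2+\sum c_{d,i}\|\dot P_{d,i}\|^2$, and put
\[
\zeta(z)=\mu(\Y)-\Big(\sum_ic_{d,i}P_{d,i}\Big)_d\in\p,\qquad h=\tfrac12\|\zeta\|^2 .
\]
Let $g\in G$ act on $\Y$ as before, and on the range of $P_{d,i}$ by $(g_d^T)^{-1}$. An element $A\in\p$ generates the vector field
\[
\dot\Y=\theta A\cdot\Y,\qquad \dot P_{d,i}=-(I-P_{d,i})A_dP_{d,i}-P_{d,i}A_d(I-P_{d,i}),
\]
which is the gradient of $\langle A,\zeta\rangle$. Hence the negative gradient trajectory of $h$ starting at $z_0=(\Z,P^0)$ is $g(t)z_0$, where $\dot g=-\zeta(gz_0)g$ and $g(0)=I$. By \eqref{dpsi},
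\[
\tfrac d{dt}\psi_\Z(g(t))=-2\|\zeta(g(t)z_0)\|^2 .
\]
In the polar decomposition $g=ke^A$ we have $A\in\p$ and $\psi_\Z(g)=\psi_\Z(e^A)$. By the proof of (b), $g(t)$ therefore stays in a compact subset of $G$. It exists for all $t\ge0$, the integral of $\|\zeta\|^2$ along the trajectory is finite, and some limit point $g_\infty\in G$ satisfies $\zeta(g_\infty z_0)=0$. For each $d$, the ranges of the $P_{d,i}(g_\infty)$ with $c_{d,i}>0$ are nested, so a tuple $k$ of rotations carries them to those of the $P^0_{d,i}$. Then $\mu(kg_\infty\Z)=\rho$.

Finally, $h$ vanishes at $(\X,P^0)$. The \L ojasiewicz inequality gives $\|\nabla h\|\ge a h^\beta$ in a neighbourhood of this point, with $a>0$ and $0<\beta<1$. While the trajectory stays in this neighbourhood, its length is at most $h(z_0)^{1-\beta}/(a(1-\beta))$, which tends to $0$ as $\Z\to\X$. So for $\Z$ close to $\X$ it never leaves, and $g_\infty z_0$ is as close to $(\X,P^0)$ as we wish. Then $k$ can be chosen close to the identity.
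\end{proof}

\begin{theo}\label{dense}
Let $\X\in\E$ have a rigid spectrum. Then $\X$ is a limit of rigid tensors with the same Gram matrices as $\X$. In particular, $\mu$ is open at $\X$ relative to $\p$.
\end{theo}

\begin{proof}
After orthogonal changes of bases, $\X$ and some rigid tensor both lie in $\mu^{-1}(\rho)$, with $\lambda=\sigma(\X)^2$. By Lemma \ref{stable}(a,b), $\X$ is a limit of real tensors that are both rigid and $\lambda$-stable. Since $G$ preserves rigidity, (c) gives the first claim. Every open neighbourhood of $\X$ thus contains a point of $\mu^{-1}(\rho)$ at which $\mu$ is a submersion, which gives the second.
\end{proof}

\subsection{The set of rigid spectra}

\begin{prop}\label{which}
\begin{enumerate}
\item[(i)] In $\Sy_n$, every spectrum with positive entries is rigid.
\item[(ii)] If $s$ is a rigid spectrum and $t$ is any spectrum, then $(s^2+t^2)^{1/2}$ is a rigid spectrum.
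\item[(iii)] Let $\E=\R^{n\times\cdots\times n}$ with $n\ge2$ and $(n,D)\ne(2,3)$. A spectrum is rigid if and only if it has positive entries and is interior to $\Sigma$ relative to $\Omega$. Every positive spectrum with $D$ equal blocks is rigid.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $\X=\sum_is_ie_i^{\otimes D}$, the tensor $A\cdot\X$ corresponds to the polynomial $\sum_{i,j}s_iA_{ji}x_jx_i^{D-1}$. These $n^2$ monomials are distinct because $D\ge3$.

(ii) Rigid tensors are dense, so $t$ is a limit of rigid spectra $t_k$. By Lemma \ref{stable}(a,b) and Baire's theorem, some rigid $\Z$ is stable for $s^2$ and for all the $t_k^2$. If $A\ne0$ satisfies \eqref{bounded}, then $\ell(A,s^2)>0$ and $\ell(A,t^2)\ge0$. So $\Z$ is $(s^2+t^2)$-stable, and Lemma \ref{stable}(c) applies.

(iii) Let $\mathbf 1=(1,\ldots,1)$, $\beta=2n^{1-D}$ and $\X=\sum_ie_i^{\otimes D}-\beta\mathbf 1^{\otimes D}$. Its Gram matrices have entries $\delta_{ij}-2\beta+\beta^2n^{D-1}=\delta_{ij}$. We claim that $\X$ is rigid.

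Let $A\cdot\X=0$, and put $b_d=A_d\mathbf 1$ and $b=\sum_db_d$. The entries of $A\cdot\X$ give
\begin{equation}\label{entries}
\sum_dA_d(i,i)=\beta b(i),\qquad A_d(j,i)=\beta\big(b(i)+b_d(j)-b_d(i)\big)\quad(j\ne i).
\end{equation}
They also give $\sum_db_d(j_d)=0$ whenever no value occurs at least $D-1$ times among $j_1,\ldots,j_D$. Since $\sum_d\tr A_d=\langle A\cdot\X,\X\rangle=0$, we have $\sum_ib(i)=0$. Then \eqref{entries} yields
\[
b(j)=\sum_{d,i}A_d(j,i)=\beta(n-D+1)\,b(j).
\]
As $\beta(n-D+1)<1$, we get $b=0$.

Fix $i\ne j$ and let $\gamma_d=b_d(j)-b_d(i)$, so that $\sum_d\gamma_d=0$. If $D\ge4$, placing $j$ in two modes $d\ne d'$ and $i$ in the others gives $\gamma_d+\gamma_{d'}=0$. If $D=3$, then $n\ge3$, and comparing the arrangements of $i$, $j$ and a third index gives $\gamma_d=\gamma_{d'}$. In both cases all $\gamma_d$ vanish. By \eqref{entries}, each $A_d$ is diagonal, and it is scalar because $b_d$ is constant. The traces are equal and sum to zero, so $A=0$. This proves the claim.

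Consequently, all constant positive spectra are rigid. Let $s$ be a positive spectrum that is interior or has equal blocks. For small $\varepsilon>0$, subtracting $\varepsilon$ from every entry of $s^2$ leaves the square of a spectrum, that of a diagonal tensor in the second case. By (ii), $s$ is rigid. Conversely, at a rigid tensor $\X$, the image of $\mu$ contains a neighbourhood of $\mu(\X)$ in $\p$. So $\sigma(\X)$ is positive and interior.
\end{proof}

\section{The subdifferential of functions of the spectrum}\label{main}

\subsection{Lewis' formula and the convex case}\label{lewis}
We start from the matrix theory. The following result is due to Lewis and Sendov \cite{LS} for $m=1$. For general $m$ it is a case of \cite[Theorem 4.2]{BBC}, whose hypotheses amount here to the singular value decomposition, von Neumann's inequality in each block, and the compactness of the orthogonal groups.

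\begin{theo}\label{matrix}
Let $f$ be absolutely symmetric and lower semicontinuous, and let $\tilde f(M)=f(\sigma(M))$ on $\mathbb M$. Wherever $\tilde f$ is finite,
\[
\hat\partial\tilde f(M)=\Lift_M\big(\hat\partial f(\sigma(M))\big),\qquad \partial\tilde f(M)=\Lift_M\big(\partial f(\sigma(M))\big).
\]
\end{theo}

\begin{prop}\label{convex}
Let $f$ be absolutely symmetric, $F=f\circ\sigma$, $\X\in\E$ and $s=\sigma(\X)$.
\begin{enumerate}
\item[(i)] If $f$ is locally Lipschitz, then $\Lift_\X(\hat\partial f(s))\subset\partial F(\X)\subset\Lift_\X(\partial f(s))$.
\item[(ii)] If $f$ is convex, lower semicontinuous and finite at $s$, then $\partial F(\X)=\Lift_\X(\partial f(s))$. Moreover, the conjugate of $F$ is $F^*(\Y)=\min\{f^*(\sigma(M))\mid\Lambda^*M=\Y\}$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $F=\tilde f\circ\Lambda$, so (i) follows from Theorem \ref{matrix} and the chain rules. In (ii), $\tilde f$ is convex with conjugate $M\mapsto f^*(\sigma(M))$ \cite{Lew96}. Its domain is centrally symmetric, so the relative interior of the domain contains $0\in\im\Lambda$. Under this condition, $\partial(\tilde f\circ\Lambda)=\Lambda^*\partial\tilde f\circ\Lambda$ and $(\tilde f\circ\Lambda)^*(\Y)=\min_{\Lambda^*M=\Y}\tilde f^*(M)$ \cite[Theorems 23.9 and 16.3]{Roc}.
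\end{proof}

For $\Sy_n$, part (ii) contains the sufficient condition of \cite{CW16}: a symmetric $\Y$ that shares a frame with $\X$ and satisfies $\sigma(\Y)\in\partial f(s)$ is a subgradient. It is stated in \cite[Sections 4.2 and 5.2]{CW16} that this condition is also necessary, and that $F^*=f^*\circ\sigma$. Both statements are false.

\begin{exam}\label{W}
Write $e_{ijk}=e_i\otimes e_j\otimes e_k$, and let $\X=e_{112}+e_{121}+e_{211}\in\Sy_2$. Then $\mu(\X)=\diag(2,1)$. For $f=\|\cdot\|_1$, the only subgradient is
\[
\Y=\mu(\X)^{-1/2}\cdot\X=\tfrac{1+\sqrt2}3\,\X,\qquad\text{with}\quad \sigma(\Y)=\Big(\tfrac{2+\sqrt2}3,\tfrac{1+\sqrt2}3\Big).
\]
However, $\partial f(\sigma(\X))=\{(1,1)\}$, and no normalization makes the two entries of $\sigma(\Y)$ equal. Also $F^*(\Y)=0$, whereas $f^*(\sigma(\Y))=+\infty$.
\end{exam}

\subsection{The general case}
When $f$ is not convex, the lower bound in Proposition \ref{convex}(i) may be empty. We replace it by the following relative version of Clarke's observation.

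\begin{lemm}\label{exact}
Let $\nu$ be a $C^1$ map with values in a closed set $C$, open at $x$ relative to $C$. If $\Phi$ is Lipschitz near $\rho=\nu(x)$, then
\[
\partial(\Phi\circ\nu)(x)=d\nu_x^*\,\partial(\Phi+\iota_C)(\rho).
\]
\end{lemm}

\begin{proof}
Let $A_k\to A$, where $A_k\in\hat\partial(\Phi+\iota_C)(R_k)$ and $R_k\to\rho$ in $C$. By openness, $R_k=\nu(x_k)$ for large $k$, with $x_k\to x$. Then $d\nu_{x_k}^*A_k\in\hat\partial(\Phi\circ\nu)(x_k)$. Passing to the limit proves the inclusion $\supset$.

For the converse, we may assume that $\Phi$ is globally $a$-Lipschitz. The function
\[
\Phi_C(R)=\min_{R'\in C}\ \Phi(R')+(a+1)\|R-R'\|
\]
is Lipschitz and agrees with $\Phi$ on $C$. By \eqref{chain}, it suffices to show that $\partial\Phi_C(\rho)\subset\partial(\Phi+\iota_C)(\rho)$. Let $R'$ attain the minimum at $R$. Comparison with $\rho$ gives $\|R-R'\|\le(2a+1)\|R-\rho\|$. For every $B$,
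\[
\Phi_C(R+B)-\Phi_C(R)\le(\Phi+\iota_C)(R'+B)-\Phi(R').
\]
Hence $\hat\partial\Phi_C(R)\subset\hat\partial(\Phi+\iota_C)(R')$, and we conclude by letting $R\to\rho$.
\end{proof}

For a tuple $R$ of symmetric matrices, let $\lambda(R)$ list the eigenvalues of each block in nonincreasing order.

\begin{theo}\label{general}
Let $f$ be absolutely symmetric and locally Lipschitz. Let $\X\in\E$ be any tensor of full multilinear rank, let $\rho=\mu(\X)$, and put $\Phi(R)=f(\lambda(R)^{1/2})$ for $R\in\p_\rho$ near $\rho$. With $C_\X$ as in \eqref{cone},
\[
\partial(f\circ\sigma)(\X)=\big\{2A\cdot\X\ \big|\ A\in\partial(\Phi+\iota_{C_\X})(\rho)\big\}.
\]
\end{theo}

\begin{proof}
Since $\rho$ is positive definite, $\Phi$ is Lipschitz near $\rho$. With $\nu$ as in Proposition \ref{local}, we have $f\circ\sigma=\Phi\circ\nu$ near $\X$. Apply Lemma \ref{exact}.
\end{proof}

At a rigid spectrum, it is enough to differentiate a function of vectors. The next theorem only requires $F$ itself to be locally Lipschitz. In particular, it covers every finite convex spectral function, whether or not that function is given by a convex $f$.

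\begin{theo}\label{rigid}
Let $F:\E\to\R$ be a locally Lipschitz spectral function. If $\sigma(\X)$ is rigid, then
\begin{equation}\label{formula}
\partial F(\X)=\Lift_\X\big(\partial f_F(\sigma(\X))\big).
\end{equation}
In $\R^{n\times\cdots\times n}$ with $n\ge2$ and $(n,D)\ne(2,3)$, this applies to every tensor whose spectrum is positive and interior to $\Sigma$ relative to $\Omega$. In particular, it applies to every odeco or symmetric tensor of full multilinear rank.
\end{theo}

\begin{proof}
Let $\rho=\mu(\X)$, and put $\Phi(R)=f_F(\lambda(R)^{1/2})$ for all tuples $R$ of symmetric matrices near $\rho$. This function is $+\infty$ outside $\p$. The fibre $\mu^{-1}(\rho)$ contains a rigid tensor, so $\mu$ has a smooth right inverse on a neighbourhood of $\rho$ in $\p$. There, $\Phi|_\p$ is the composition of $F$ with this right inverse, and so it is Lipschitz near $\rho$. By Theorem \ref{dense} and Lemma \ref{exact},
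\[
\partial F(\X)=2\,\partial(\Phi|_\p)(\rho)\cdot\X=2\,\partial\Phi(\rho)\cdot\X .
\]
The second equality holds because $\partial\Phi(\rho)=\partial(\Phi|_\p)(\rho)+\p^\perp$, and $\p^\perp=\{(a_dI)_d\mid\sum_da_d=0\}$ annihilates $\X$.

The map $M\mapsto(M_dM_d^T)_d$, from $\mathbb M$ to the space of all tuples of symmetric matrices, is a submersion at $\Lambda\X$. Its composition with $\Phi$ is $\tilde f_F$. Hence
\[
\partial\tilde f_F(\Lambda\X)=\{(2A_d\X_{(d)})_d\mid A\in\partial\Phi(\rho)\}.
\]
Applying $\Lambda^*$ and Theorem \ref{matrix} gives \eqref{formula}. The last assertions follow from Proposition \ref{which}(iii).
\end{proof}

Example \ref{GHZ} below shows that the format $2\times2\times2$ is a true exception.

\subsection{The symmetric case}
In $\Sy_n$, we can determine exactly the tensors at which the formula holds for all functions.

\begin{theo}\label{symmetric}
Let $\X\in\Sy_n$, let $s=\sigma(\X)$, and let $r$ be the rank of $\X_{(1)}$. For absolutely symmetric, locally Lipschitz $f:\R^n\to\R$, consider the identity
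\begin{equation}\label{symformula}
\partial(f\circ\sigma)(\X)=\big\{\Sym(U\diag(y)V^T)\ \big|\ y\in\partial f(s),\ (U,V)\text{ a frame of }\X_{(1)}\big\}.
\end{equation}
\begin{enumerate}
\item[(i)] It holds whenever each $y\in\partial f(s)$ is a limit of vectors $y^k\in\hat\partial f(s^k)$, with $s^k\to s$ and $s^k_i=0$ for $i>r$.
\item[(ii)] If $r\ge n-1$, it holds for every $f$.
\item[(iii)] If $r\le n-2$, it fails for some piecewise linear $f$, even after taking convex hulls.
\end{enumerate}
\end{theo}

\begin{proof}
Write $F=f\circ\sigma$. The inclusion $\subset$ is in Proposition \ref{convex}. For the converse in (i) and (ii), fix a frame $(U,V)$ and $y=\lim y^k$, where $y^k\in\hat\partial f(s^k)$ and $s^k\to s$. After a change of basis, $U=I$. Then $\X\in\Sy_r\subset\Sy_n$, and its slices are $s_iv_i$, where $v_i$ is the $i$th column of $V$. It suffices to find, for large $k$, tensors $\X^k\in\Sy_n$ and matrices $V^k$ with orthonormal columns such that
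\begin{equation}\label{goal}
\X^k_{(1)}=\diag(s^k)(V^k)^T,\qquad V^k\to V.
\end{equation}
Indeed, the order and signs of the entries of $s^k$ are immaterial by absolute symmetry. So Proposition \ref{convex}(i) gives $\Sym(\diag(y^k)(V^k)^T)\in\partial F(\X^k)$, and we pass to the limit.

(i) Apply Proposition \ref{which}(i) and Theorem \ref{dense} in $\Sy_r$. They give $\X^k\to\X$ in $\Sy_r$ with Gram matrix $\diag(s_1^k,\ldots,s_r^k)^2$. For $i\le r$, let $v_i^k$ be the $i$th slice of $\X^k$ divided by $s_i^k$. The Gram--Schmidt process applied to $v^k_1,\ldots,v^k_r,v_{r+1},\ldots,v_n$ yields \eqref{goal}.

(ii) The case $r=n$ is contained in (i), so let $r=n-1$. Suppose first that $\X$ is rigid in $\Sy_{n-1}$. For $v\in\E_1$, let $\W(v)$ be the symmetric tensor whose $n$th slice is $v$ and whose entries with all indices below $n$ vanish. Given $t\in\R^n$, we look for $\Z\in\Sy_{n-1}$ and $v\in\E_1$ such that the slices $x_i$ of $\Z+t_n\W(v)$ satisfy
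\[
\langle x_i,x_j\rangle=t_i^2\delta_{ij}\quad(i\le j<n),\qquad \langle x_i,v\rangle=0\quad(i<n),\qquad \|v\|^2=1 .
\]
At $t=s$, the pair $(\X,v_n)$ is a solution, and the derivative of the system in $(\Z,v)$ is block triangular because $s_n=0$. The first group of equations has surjective derivative in $\Z$ by rigidity. The others have surjective derivative in $v$, since $v_1,\ldots,v_n$ are independent. The implicit function theorem gives solutions depending continuously on $t$ near $s$. As $x_n=t_nv$, taking $t=s^k$ gives \eqref{goal}.

If $\X$ is not rigid in $\Sy_{n-1}$, then by Theorem \ref{dense} it is a limit of rigid tensors $\X_j\in\Sy_{n-1}$ with the same Gram matrix. As in (i), they have frames $(I,V_j)$ with $V_j\to V$. By the case just treated, $\Sym(\diag(y)V_j^T)\in\partial F(\X_j)$, and we pass to the limit again.

(iii) Let $f(t)=2|t|_{(r+1)}-|t|_{(r+2)}$, where $|t|_{(i)}$ is the $i$th largest modulus of the entries of $t$. Then $y=2e_{r+1}-e_{r+2}$ belongs to $\partial f(s)$. We may assume $\X\in\Sy_r$. Put $a=e_{r+1}$, $b=e_{r+2}$ and $\kappa=\sqrt{D-1}>1$. Let $\W$ be the sum of the $D$ products having $b$ in one mode and $a$ in all others. Then
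\[
\W_{(1)}=\kappa\,ap^T+bq^T,
\]
where $q=a^{\otimes(D-1)}$ and $\kappa p$ is the analogue of $\W$ of order $D-1$. The tensors $p$ and $q$ are orthonormal, and orthogonal to the slices of $\X$. Choose a frame of $\X_{(1)}$ with the pairs $(a,p)$ and $(b,-q)$ in positions $r+1$ and $r+2$. It lifts $y$ to a tensor $\Y$ with $\langle\Y,\W\rangle=2\kappa+1$.

Suppose that $\Y$ is a Clarke subgradient. Almost every $\Z\in\Sy_n$ has distinct positive singular values, since the exceptions lie in a proper algebraic set. If $(u,v)$ and $(u',v')$ are the singular pairs of such a $\Z$ in positions $r+1$ and $r+2$, then
\[
\langle\nabla F(\Z),\W\rangle=u^T\W_{(1)}v+\big(u^T\W_{(1)}v-u'^T\W_{(1)}v'\big)\le\kappa+(\kappa+1).
\]
The two bounds are the operator norm and the nuclear norm of $\W_{(1)}$. The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{Cla}. So both bounds are attained by some limit of such pairs. For this limit, $\kappa>1$ forces $(u,v)=\pm(a,p)$, and then $(u',v')=\pm(b,-q)$.

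Write $v[u']$ for the contraction of $v$ with $u'$ in one mode. The symmetry of $\Z$ gives $\sigma_{r+1}(\Z)\,v[u']=\sigma_{r+2}(\Z)\,v'[u]$. Hence $\langle v[u'],v'[u]\rangle\ge0$ along the sequence. In the limit, this scalar product equals $-\langle p[b],q[a]\rangle=-1/\kappa$, a contradiction.
\end{proof}

\section{The subdifferential of Schatten norms and of nonconvex penalties}\label{appl}

In this section $\rho_d=\X_{(d)}\X_{(d)}^T$, and powers of $\rho_d$ are taken on its range.

\subsection{Schatten norms}
For $1\le p,q<\infty$, let $a_d=\|\sigma^{(d)}(\X)\|_p$ and $\|\X\|_{p,q}=(\sum_{d=1}^Da_d^q)^{1/q}$. By Proposition \ref{convex}(ii), the subgradients at any $\X\ne0$ in $\R^{n_1\times\cdots\times n_D}$ are the tensors
\[
\sum_{d=1}^D\Big(\frac{a_d}{\|\X\|_{p,q}}\Big)^{q-1}\Big(a_d^{1-p}\,\X\times_d\rho_d^{p/2-1}+\W_d\Big).
\]
Here $\W_d=0$ if $p>1$. If $p=1$, then $\W_d$ is any tensor whose mode-$d$ matricization has operator norm at most $1$, with row and column spaces orthogonal to those of $\X_{(d)}$. The subgradients relative to $\Sy_n$ are the symmetrizations of these tensors. This replaces the formulas of \cite[Section 5]{CW16}.

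\subsection{Separable penalties}
The next result holds in every rank.

\begin{coro}
Let $\varphi:\R\to\R$ be even and locally Lipschitz, with $\hat\partial\varphi(0)=\partial\varphi(0)$, and let $F=\sum_i\varphi\circ\sigma_i$ on $\Sy_n$. At every $\X\in\Sy_n$,
\[
\partial F(\X)=\Lift_\X\big(\partial\varphi(\sigma_1(\X))\times\cdots\times\partial\varphi(\sigma_n(\X))\big).
\]
\end{coro}

\begin{proof}
Both subdifferentials of a separable function are products \cite[Proposition 10.5]{RW}. The hypothesis at $0$ lets us keep the vanishing coordinates fixed, so Theorem \ref{symmetric}(i) applies.
\end{proof}

An example is the capped $\ell_1$ penalty $\varphi(t)=\min(|t|,1)$. For it, $\hat\partial\varphi(1)$ is empty and $\partial\varphi(1)=\{0,1\}$.

\subsection{The truncated nuclear norm}

\begin{coro}\label{truncated}
Let $F(\X)=\sum_{d=1}^D\sum_{i>k_d}\sigma_i^{(d)}(\X)$ on $\R^{n_1\times\cdots\times n_D}$. If $\sigma(\X)$ is rigid, then $\partial F(\X)$ is the set of all tensors
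\[
\sum_{d=1}^D\X\times_d\big((I-P_d)\rho_d^{-1/2}\big),
\]
where each $P_d$ is, independently of the others, any orthogonal projector onto a span of eigenvectors for the $k_d$ largest eigenvalues of $\rho_d$.
\end{coro}

\begin{proof}
Near $s=\sigma(\X)$ we have $f_F=f+\iota_\Omega$, where $f$ is the minimum of the linear forms that add up $n_d-k_d$ coordinates in each block. Every element of $\hat\partial f_F$ is the gradient of an active form plus a normal vector to $\Omega$. Each form that is active at $s$ is the only active one at some points of $\Omega$ arbitrarily close to $s$, obtained by breaking the ties and rescaling the blocks. So $\partial f_F(s)$ consists of the gradients of the forms active at $s$, plus the normal vectors $(a_ds_d)_d$ with $\sum_da_d=0$. The latter lift to zero, and Theorem \ref{rigid} gives the result.
\end{proof}

\begin{exam}\label{GHZ}
Let $\X=e_{111}+e_{222}$ in $\R^{2\times2\times2}$, and take $k_1=k_2=k_3=1$. The image of $d\mu_\X$ consists of the triples
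\[
R_d=\begin{pmatrix}a+z&x_d\\x_d&a-z\end{pmatrix},\qquad d=1,2,3 .
\]
A tensor in $\ker d\mu_\X$ changes sign when $e_1$ and $e_2$ are exchanged in all modes, so its six slices have equal norms. Hence $C_\X=\im d\mu_\X$. On this space, $\Phi=\sum_d\big(a-(z^2+x_d^2)^{1/2}\big)^{1/2}$. Near $\rho$, this function is smooth except where some $(z,x_d)$ vanishes, and at those points $\hat\partial(\Phi+\iota_{C_\X})$ is empty.

By Theorem \ref{general}, every subgradient has the form $\sum_d\X\times_du_du_d^T$, where the $u_d$ are limits of unit eigenvectors for the smaller eigenvalues of the $R_d$. Since $z$ is common to all three modes, the numbers $u_d(1)^2-u_d(2)^2$ are all nonnegative or all nonpositive. So the only possible diagonal subgradients are $3e_{111}$ and $3e_{222}$. On the other hand, $\partial f_F(\sigma(\X))$ contains $(e_2,e_2,e_2)$, and a suitable frame lifts it to $2e_{111}+e_{222}$. Thus \eqref{formula} fails at this odeco tensor.
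\end{exam}

\section{Conclusion and perspectives}

We have determined the limiting and Clarke subdifferentials of all locally Lipschitz functions of the spectrum at all tensors of full multilinear rank. The result takes the form of Lewis' formula at rigid spectra, and for symmetric tensors we have found the exact range of validity of that formula. In lower multilinear rank, our description is complete when $f$ is convex, when $\hat\partial f=\partial f$ at the spectrum, and in the cases (i) and (ii) of Theorem \ref{symmetric}. The other rank-deficient cases remain open, and Theorem \ref{symmetric}(iii) shows that they call for a different formula. It would also be of interest to treat functions that are not Lipschitz, such as rank constraints.

\end{document}
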